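# The Value of Geographic Data for Counting Trips on a Street

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs, Marion and Patout estimate trip numbers from $J$ Poisson counters at rate $J^{-1/2}$, using attendance functions that are known exactly. We ask how much of the geographic data behind these functions can be dispensed with. We work in their street model, with independent and atomless origins and destinations, and assume that schedules separate the journey types. Without spatial data, their non-oriented counts determine a trip number within a factor of two, and in general no better. The mean rightward and leftward counts $R$ and $L$ determine it exactly, as $\max(\sqrt R+\sqrt L)^2$. For smooth geographies with positive densities, known up to an error $\delta$, we find the minimax rates in $J$, $\delta$ and the traffic volume. This covers oriented counters and, when the origin and destination medians differ, non-oriented ones. The matching lower bounds are proved for location-independent schedules under which no trip straddles two time steps.

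## 1 Introduction

A street counter records passages, whereas a planner wants numbers of trips. Azaïs, Marion and Patout [1] link the two through *attendance functions*, which give the probability that a trip of a given type passes a given place during a given time step. They derive these functions from activity schedules and from the spatial distributions of origins and destinations. Treating them as known, they show that maximum likelihood recovers the trip numbers at rate $J^{-1/2}$ from $J$ counters.

The spatial distributions come from proxies, such as the density of homes or offices. One would like to correct them from the counts, or to do without them. This article determines how far that is possible on a street, when the journey types can be separated by their schedules.

The answer depends on whether the counters record the direction of travel. Those of [1] do not. We show that they leave an ambiguity of a factor of two, however many are installed. With oriented counters the ambiguity disappears, and an explicit formula gives the number of trips without any spatial data.

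We then suppose that the spatial distribution functions have $s$ bounded derivatives and positive densities, and are known within $\delta$. Put $\beta=(s+1)/(2s+3)$. At a fixed traffic volume, and under the timing assumptions of Subsection 2.2, the minimax relative errors are as follows. The first row requires distinct origin and destination medians.

| Counters | Minimax error | Rate $J^{-1/2}$ holds if and only if |
|---|---|---|
| non-oriented, even optimally placed | $J^{-1/2}+\delta$ | $\delta=O(J^{-1/2})$ |
| oriented, spread along the street | $J^{-1/2}+\min\{(\delta/J)^{1/3},J^{-\beta}\}$ | $\delta=O(J^{-1/2})$ |
| oriented, optimally placed | $J^{-1/2}+(\delta/J)^{\beta}$ | $\delta=O(J^{-1/(2s+2)})$ |

It has long been known that link counts do not determine an origin–destination matrix. Yang, Iida and Sasaki [2] quantify the resulting error. Bierlaire's total demand scale [3] is the closest precedent for our identification question: it measures the range of total demand compatible with the counts on a finite network. Network tomography obtains identifiability from the dependence between links over repeated observations [4, 5]. Other approaches impose a demand model; see [6, 7] for recent work. In particular, the gravity model of [8] makes origins and destinations independent, but takes their totals as measured. Here the totals are the unknowns. We know of no earlier version of the formula or of the rates above.

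Several of our tools are classical. Completing a contingency table by independence is the principle of capture–recapture [9]. Minimax analysis around an imperfect reference model follows the viewpoint of [10, 11], and one of our estimators is orthogonal in the sense of [12]. Another estimates the maximum of a regression function, a problem where concentrating the design near the maximizer is known to help [13]. We use local polynomials and Le Cam's two-point method as in [14].

Section 2 recalls the model and introduces a guiding example. Section 3 describes what the mean counts determine, and Section 4 gives the minimax rates. Appendix A constructs models that non-oriented counters cannot distinguish. Appendices B and C prove the statistical lower and upper bounds.

## 2 Setting of the problem

### 2.1 Trips and counters

The street is $[0,1]$ and the observation period is divided into steps $T_1,\dots,T_I$. There are $N_k>0$ trips of type $k\le K$. Their origins and destinations have atomless laws on $[0,1]$, with distribution functions $F_k$ and $G_k$. We call $(F_k,G_k)$ the *geography* of type $k$.

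A trip also has a departure time $t^0$, whose law may depend on the origin, and a constant speed $v$. As in [1, Section 5], the pair (origin, departure time), the speed and the destination are independent. For $u,d\in[0,1]$, set
$$\pi_k(i,u,d)=\mathbb P\big(t^0+d/v\in T_i\mid \text{origin}=u\big).$$
We take the period long enough that $\sum_i\pi_k(i,u,d)=1$. Integrating the two fluxes of [1] over a step gives the oriented attendances
$$a_k^\to(i,x)=(1-G_k(x))\int_0^x\pi_k(i,u,x-u)\,dF_k(u),\qquad a_k^\leftarrow(i,x)=G_k(x)\int_x^1\pi_k(i,u,u-x)\,dF_k(u).\tag{1}$$

At each step, a *non-oriented* counter at $x$ reports a Poisson variable with mean $\sum_kN_k(a_k^\to+a_k^\leftarrow)(i,x)$. This is the observation model of [1]. An *oriented* counter reports one Poisson variable for each direction, with the corresponding mean. As in [1], all reports are independent given the positions $x_1,\dots,x_J$.

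### 2.2 Separating the journey types

Our positive results use the following assumption.

**(U)** There are known weights $\omega_k(i)$ such that $\sum_i\omega_k(i)\pi_l(i,u,d)=\mathbf 1_{\{k=l\}}$ for all $k,l,u,d$.

For a single type it always holds, with $\omega=1$, and nothing need be known about schedules or speeds. It also holds for types confined to known disjoint sets of steps.

Overlapping schedules are possible too. Suppose that the steps have equal length, that crossing the street takes less than one step, and that the departure densities are known, location-independent and constant on each step. Then $\pi_l(\cdot,u,d)$ is a convex combination of the departure profile of type $l$ and its one-step delay. So (U) holds whenever these $2K$ vectors are linearly independent.

Our matching lower bounds are proved in a special case of (U).

**(S)** $\pi_k(i,u,d)=p_k(i)$, where the profiles $p_1,\dots,p_K$ are known and linearly independent.

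This form arises when departure times are independent of origins and no trip straddles two steps. A lower bound under (S) applies to every larger class of models. In particular, it applies to a single type with unknown schedule and speed.

Fix a type and drop its index. Under (U), weighting the mean counts by $\omega_k$ gives
$$R=NF(1-G),\qquad L=NG(1-F)\tag{2}$$
for oriented counters, and $H=R+L$ for non-oriented ones. Under (S), these functions, for all types, conversely determine the law of the data.

### 2.3 Guiding example: definition

Consider two streets. On the first, $2M$ trips have uniform origins and destinations. On the second, $M$ trips go from the left half to the right half, with triangular densities:
$$F(x)=1-(1-2x)_+^2,\qquad G(x)=(2x-1)_+^2.$$
In both cases $H(x)=4Mx(1-x)$.

Under (S), with a common profile, the non-oriented data therefore have the same law on both streets, for every number and placement of counters. On one of the two streets, any estimator of $N$ errs by a factor of at least $\sqrt2$ with probability at least $1/2$.

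## 3 Identification without geographic data

### 3.1 Non-oriented counters

Call $\nu>0$ *compatible* with $H$ if some geography with $\nu$ trips produces $H$. The next result shows that the guiding example is extremal, and that every single-peaked profile is equally ambiguous.

**Theorem 1.** *Every compatible $\nu$ satisfies $\max H\le\nu\le2\max H$. Suppose moreover that $H$ has finitely many strictly monotone pieces, with local maximum values $H_0^+,\dots,H_m^+$ and interior local minimum values $H_1^-,\dots,H_m^-$.*

- *If $m=0$, the compatible values are exactly $[H_0^+,2H_0^+]$.*
- *If $m\ge1$, then $\nu$ is compatible if and only if $\nu<2\min_jH_j^-$ and*
$$\prod_{j=0}^m\Big(\frac{2H_j^+}{\nu}-1\Big)\le\prod_{j=1}^m\Big(\frac{2H_j^-}{\nu}-1\Big).\tag{3}$$

The proof is in Appendix A.1.

### 3.2 Oriented counters

Classify the trips by the side of $x$ on which they start and end. This gives a $2\times2$ table, of which an oriented counter sees the two off-diagonal cells. Independence determines the product of the two hidden cells, but not their sum. As $x$ moves along the street, however, the hidden cells must become equal somewhere.

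Throughout, we write
$$U=F+G-1,\qquad V=F-G,\qquad \Gamma(F,G)=\sqrt{F(1-G)}+\sqrt{G(1-F)}.$$
A zero of $U$ is a median of all trip ends. We call it a *balance point*.

**Theorem 2.** *For every geography,*
$$N=\max_{x\in[0,1]}\Big(\sqrt{R(x)}+\sqrt{L(x)}\Big)^2,$$
*and the maximum is attained exactly at the balance points. The pair $(R,L)$ also determines $F$ and $G$.*

*Proof.* The four cell probabilities sum to one, so
$$1-\Gamma(F,G)^2=\Big(\sqrt{FG}-\sqrt{(1-F)(1-G)}\Big)^2.\tag{4}$$
Since $FG-(1-F)(1-G)=U$, the right side vanishes exactly when $U=0$. This happens somewhere, because $U$ passes continuously from $-1$ to $1$. Next, (2) gives
$$R-L=NV,\qquad R+L=\frac N2\,(1+V^2-U^2).\tag{5}$$
These equations determine $V$ and $U^2$. The sign of $U$ is determined too, since $U$ is nondecreasing and vanishes at the maximizers. ∎

In the guiding example, the first street has $R=L=2Mx(1-x)$, and the formula returns $2M$. The second has $R=4Mx(1-x)$ and $L=0$, and the formula returns $M$.

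### 3.3 From a street to a tree

The formula extends to junctions. Consider a finite metric tree with independent atomless origins and destinations, and let $z$ be any point of it. For each branch $b$ at $z$, let $R_b$ and $L_b$ be the expected numbers of trips leaving and entering $b$. Put
$$A_b^\pm=\big(\sqrt{R_b}\pm\sqrt{L_b}\big)^2,\qquad u_b(\nu)=\sqrt{(1-A_b^+/\nu)(1-A_b^-/\nu)},$$
$$\nu(z)=\inf\Big\{\nu>0:\ \nu\ge\max_bA_b^+,\ \ \sum_b\big(1-u_b(\nu)\big)\le2\Big\}.$$

**Proposition 3.** *On such a tree, $N=\max_z\nu(z)$.*

*Proof.* Let $m_b$ be the sum of the origin and destination probabilities of $b$, so that $\sum_bm_b=2$. By (4) and (5), $A_b^+\le N$ and $u_b(N)=|m_b-1|$. Hence $\sum_b(1-u_b(N))\le2$, and $\nu(z)\le N$.

Take for $z$ a median of the average of the two laws. Then every $m_b\le1$, so the sum equals $2$ at $\nu=N$. Some $m_b$ is positive, and for this branch $A_b^+\ge R_b+L_b\ge N(m_b-m_b^2/2)>0$. The sum therefore exceeds $2$ whenever $\max_bA_b^+\le\nu<N$. ∎

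## 4 Estimation with imperfect geographic data

### 4.1 Statistical framework

We return to the street. Fix an integer $s\ge1$ and a constant $\Lambda>1$. Write $\|f\|_s=\max_{0\le j\le s}\|f^{(j)}\|_\infty$, with weak derivatives. A geography is *regular* if
$$\|F\|_s,\ \|G\|_s\le\Lambda,\qquad F',\ G'\ge1/\Lambda.$$
For $s=1$ this only asks for densities bounded above and below.

For each type, the statistician holds a reference geography $(F^\circ,G^\circ)$. It may be any $C^\infty$ geography that satisfies these inequalities strictly. The parameter set consists of the models in which, for every type, the geography is regular and
$$\|F-F^\circ\|_\infty\le\delta,\qquad\|G-G^\circ\|_\infty\le\delta,\qquad M\le N\le\Lambda M.$$
Here $M\ge1$ is the traffic volume and $0<\delta\le1$. For $\delta=1$ the reference imposes no constraint.

A *placement* is any deterministic or random choice of the $J$ positions made before counting. It is *spread* if the positions are independent, with a fixed density bounded above and away from zero.

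We say that the minimax error for $N=N_k$ *has order* $\rho$ if both statements below hold.

- For each $\alpha\in(0,1)$ there are constants $C,J_0$ and an estimator such that $\mathbb P(|\widehat N/N-1|>C\rho)\le\alpha$ throughout the parameter set, for all $J\ge J_0$.
- There is $c>0$ such that every estimator has $\mathbb P(|\widehat N/N-1|\ge c\rho)\ge1/4$ somewhere in the parameter set.

Constants may depend on all the fixed objects above, but never on $M$, $J$ or $\delta$. Estimators and placements may use the description of the parameter set.

### 4.2 Minimax rates

**Theorem 4.** *Put $Q=MJ$ and $\beta=(s+1)/(2s+3)$. Under (S), the minimax error has the following orders. The upper bounds need only (U).*

*(a) For non-oriented counters, if $F^\circ$ and $G^\circ$ have different medians, the order is*
$$Q^{-1/2}+\delta.$$
*Every spread placement attains it, and no placement improves on it.*

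*(b) For oriented counters with a spread placement, the order is*
$$Q^{-1/2}+\min\Big\{\Big(\frac\delta Q\Big)^{1/3}+\frac\delta J,\ \ Q^{-\beta}+J^{-(s+1)}\Big\}.$$

*(c) For oriented counters with the best placement, the order is*
$$Q^{-1/2}+\Big(\frac\delta Q\Big)^{\beta}+\Big(\frac\delta J\Big)^{s+1}.$$
*One placement, supported within $\Lambda\delta$ of the reference balance points, attains it for all types.*

The proof occupies Appendices B and C.

With no geographic data and bounded densities, the oriented rate is $(MJ)^{-2/5}+J^{-2}$. In general, $\beta$ is the pointwise regression exponent for $s+1$ derivatives, although $R$ and $L$ have only $s$. The reason is that smoothing the counts acts, to first order, like a change of geography, and the formula of Theorem 2 holds for every geography.

Part (c) also bears on the choice of sites. In the example of [1], where the geography is exact, the best of three tested placements favors the ends of the street. For oriented counters and an uncertain geography, the optimal rate is reached near the balance points.

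### 4.3 Trips that straddle time steps

The term $\delta$ in part (a) comes from models whose data have exactly the same law. Such models exist beyond (S), provided the schedule is also slightly uncertain. Consider the following condition on one type.

**(T)** The conditional departure density $g(t\mid u)$ is $C^\infty$ in $(t,u)$, and speeds are at least $v_0>0$. Each step $T_i$ contains an interval $T_i^*$ of positive length, with $T_i^*+[0,1/v_0]\subset T_i$, on which $g$ is bounded away from zero.

**Proposition 5.** *Let a type have $N$ trips and a reference geography $(F^\circ,G^\circ)$ with different medians. Assume (S) or (T). For every small $\tau>0$, there is another model of this type with the same speed law and the same mean non-oriented count at every step and position, such that*
$$c\tau\le|\widetilde N/N-1|\le C\tau,\qquad\|\widetilde F-F^\circ\|_s+\|\widetilde G-G^\circ\|_s\le C\tau.$$
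*Under (S) the schedule is unchanged. Under (T) its conditional density changes by at most $C\tau$, uniformly.*

The proof is in Appendix A.2. Under (T), the other types are arbitrary and (U) is not needed.

## Concluding remarks

In the settings above, the geographic input of [1] cannot be replaced by more non-oriented counters. When the origin and destination medians differ, an error in that input passes at first order into the trip numbers, whatever the estimator. Recording the direction of travel removes this obstruction, and Theorem 4 gives the remaining cost.

Three restrictions should be kept in mind. The reconstruction formula relies on the independence of origins and destinations. The rates concern the independent Poisson observation model of [1], whereas Section 3 concerns only mean counts. Finally, the lower bounds for oriented counters use (S). If schedules are known exactly and trips straddle steps, travel delays carry further information, and we have not determined the rate in that case.

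## A Models with the same non-oriented counts

### A.1 Proof of Theorem 1

Put $\varphi=2F-1$, $\psi=2G-1$ and $y=2H/\nu-1$. We have $F+G-2FG=(1-\varphi\psi)/2$. Thus $\nu$ is compatible exactly when
$$y=-\varphi\psi$$
for two continuous nondecreasing functions going from $-1$ to $1$. In that case $y\le1$ and $y$ vanishes somewhere. This gives $\max H\le\nu\le2\max H$.

**Step 1: necessity for $m\ge1$.** Exchanging $\varphi$ and $\psi$ if needed, choose $x_-\le x_+$ with $\varphi(x_-)=\psi(x_+)=0$. Then $y$ is nondecreasing on $[0,x_-]$, nonnegative on $[x_-,x_+]$ and nonincreasing on $[x_+,1]$.

Let $r_0<\ell_1<r_1<\dots<\ell_m<r_m$ be the positions of the successive peaks and valleys. They all lie in $[x_-,x_+]$. Each peak is higher than an adjacent valley, so $y(r_0)$ and $y(r_m)$ are positive. Hence $\varphi>0$ and $\psi<0$ on $[r_0,r_m]$, which gives $\nu<2\min_jH_j^-$.

Since $-\psi$ is nonincreasing and at most one,
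$$\Pi:=y(r_0)\prod_{j=1}^m\frac{y(r_j)}{y(\ell_j)}\le\varphi(r_0)\prod_{j=1}^m\frac{\varphi(r_j)}{\varphi(\ell_j)}\le\varphi(r_m)\le1.$$
This is (3).

**Step 2: sufficiency.** Let $m\ge0$. Suppose that $y$ is positive at all peaks and valleys, and that $\Pi\le1$. On $[0,r_0]$, take $\psi=-1$ and $\varphi=y$. On $[r_0,r_m]$, keep $\varphi$ constant along descents and $\psi$ constant along ascents, and define the other function by $y=-\varphi\psi$. Both functions are nondecreasing, and $\varphi(r_m)=\Pi$.

On $[r_m,1]$, take $\varphi=\max(\Pi,-y)$ and $\psi=\min(-y/\Pi,1)$. The resulting functions are continuous and nondecreasing, end at $1$, and have product $-y$.

The only remaining case is $m=0$ and $\nu=2H_0^+$. There, take $\varphi=\psi=-\sqrt{-y}$ before the peak and $\varphi=\psi=\sqrt{-y}$ after it. ∎

### A.2 Proof of Proposition 5

Write $F,G$ for the reference. Let $A_i(x)$ and $B_i(x)$ be the two integrals in (1). They are $C^\infty$, with $\sum_iA_i=F$ and $\sum_iB_i=1-F$. The type contributes $N[(1-G)A_i+GB_i]$ to the mean count at step $i$.

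**Step 1: moving the destinations.** Set $\widetilde G=G+\tau G(1-G)$, and let $z_\tau$ be its median. Define
$$E_i=G(1-G)(A_i-B_i),\qquad m_i=2\tau E_i(z_\tau),\qquad\Delta_i=\frac{\tau E_i-m_i\widetilde G}{1-2\widetilde G}.$$
The numerator and denominator of $\Delta_i$ both vanish at $z_\tau$. Write each as $(x-z_\tau)$ times the average of its derivative between $z_\tau$ and $x$. Since $\widetilde G'$ is bounded away from zero, $\Delta_i$ is smooth and $\|\Delta_i\|_s\le C\tau$. Also $\Delta_i(0)=0$ and $\Delta_i(1)=m_i$. By construction,
$$(1-\widetilde G)(A_i+\Delta_i)+\widetilde G\,(B_i+m_i-\Delta_i)=(1-G)A_i+GB_i.\tag{6}$$

**Step 2: moving the origins.** Put
$$m=\sum_im_i,\qquad\widetilde N=N(1+m),\qquad\widetilde F=\frac{F+\sum_i\Delta_i}{1+m}.$$
For small $\tau$, $\widetilde F$ is a distribution function.

Under (S), the terms $A_i,B_i,\Delta_i,m_i$ are $p(i)$ times their sums over $i$. With the schedule unchanged, the new mean count is therefore $N$ times the left side of (6).

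Under (T), fix smooth probability densities $\kappa_i$ supported in $T_i^*$. Give the departure time and the origin the joint density
$$\frac{F'(u)\,g(t\mid u)+\sum_i\Delta_i'(u)\,\kappa_i(t)}{1+m}.$$
It is nonnegative for small $\tau$, and its conditional density differs from $g$ by $O(\tau)$. A trip departing in $T_i^*$ stays within step $i$. The new mean count is again $N$ times the left side of (6).

**Step 3: the number of trips.** We have $m=2\tau\,[G(1-G)(2F-1)](z_\tau)$. As $\tau\to0$, the ratio $m/\tau$ tends to $F(z_0)-1/2$, where $z_0$ is the median of $G$. This limit is nonzero because the medians differ. ∎

## B Lower bounds in Theorem 4

We assume (S). We compare two models that differ only in the type of interest, the first having $N=\sqrt\Lambda\,M$. All other types keep their reference geographies.

### B.1 Two-point comparison

**Lemma 6.** *Suppose that the trip numbers of two models have ratio at least $1+\varepsilon$, where $\varepsilon\le1$. Suppose that their mean counts agree outside a set $S\subset[0,1]$, and have relative differences at most $C\varepsilon$ on $S$. Let $\mu$ be the expected number of counters in $S$. If $\mu\le1/2$, or if $M\varepsilon^2\mu$ is below a suitable positive constant, then under one of the models every estimator has relative error at least $\varepsilon/3$ with probability at least $1/4$.*

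*Proof.* Condition on the positions, and let $J_S$ of them lie in $S$. The Kullback–Leibler divergence between Poisson laws with means $\tilde\lambda$ and $\lambda$ is at most $(\tilde\lambda-\lambda)^2/\lambda$. The total divergence is thus at most $CM\varepsilon^2J_S$.

By Pinsker's inequality, the conditional total variation distance is at most $\min\{J_S,C\sqrt{M\varepsilon^2J_S}\}$. Its expectation is at most $1/2$ under either hypothesis. The two events on which the relative error is below $\varepsilon/3$ are disjoint. The two error probabilities therefore sum to at least $1/2$. ∎

Multiplying $N$ by $1+cQ^{-1/2}$, with the geography fixed and $S=[0,1]$, gives the lower bound $Q^{-1/2}$ in all three parts. Proposition 5, with $\tau=c\delta$ and $S=\emptyset$, gives the lower bound $\delta$ in part (a).

### B.2 A deformation visible only near the balance point

**Lemma 7.** *Let a smooth geography satisfy the regularity inequalities with a fixed positive margin. There are constants $c_0,C$, depending only on $s$, $\Lambda$ and this margin, with the following property. For $0<h\le1/2$ and $0<\varepsilon\le c_0h^{s+1}$, there is a regular geography within uniform distance $C\varepsilon/h$ such that, with $\widetilde N=N/(1-\varepsilon)$ trips,*
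$$\widetilde R=R,\quad\widetilde L=L\quad\text{on }\{|U|\ge h\},\qquad|\widetilde R/R-1|+|\widetilde L/L-1|\le C\varepsilon\quad\text{on }\{|U|<h\}.$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals one outside $(-1,1)$. Put $B=1-U^2-(1-\varepsilon)V^2$. It takes values in $[0,1]$, because $|U|+|V|\le1$, and it vanishes at both ends of the street. Define
$$\widetilde V=(1-\varepsilon)V,\qquad\widetilde U=U\sqrt{1+\varepsilon B\,\chi(U/h)/U^2},$$
with $\widetilde U=U$ near the balance point. Set $\widetilde F=(1+\widetilde U+\widetilde V)/2$ and $\widetilde G=(1+\widetilde U-\widetilde V)/2$. The values at $0$ and $1$ are unchanged.

**Step 1: regularity.** We have
$$\widetilde U-U=\frac\varepsilon h\,\Psi\Big(\frac Uh,\,B,\,\frac\varepsilon{h^2}\Big),\qquad\Psi(y,b,\kappa)=\frac{b\,\chi(y)}{y\big(1+\sqrt{1+\kappa b\chi(y)/y^2}\big)}.$$
The function $\Psi$ and each of its derivatives are bounded on $\mathbb R\times[0,1]^2$. Since $\varepsilon/h^2\le c_0\le1$, the chain rule gives
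$$\|(\widetilde U-U)^{(j)}\|_\infty\le C\varepsilon h^{-j-1},\qquad0\le j\le s.$$
Also $\|\widetilde V-V\|_s\le C\varepsilon$. For small $c_0$, the pair $(\widetilde F,\widetilde G)$ is therefore a regular geography at the stated distance.

**Step 2: the counts.** Since $\widetilde U^2=U^2+\varepsilon B\chi(U/h)$,
$$1+\widetilde V^2-\widetilde U^2=(1-\varepsilon)(1+V^2-U^2)+\varepsilon B\,\big(1-\chi(U/h)\big).$$
Together with $\widetilde N\widetilde V=NV$ and (5), this yields
$$\widetilde R-R=\widetilde L-L=\tfrac14\widetilde N\varepsilon B\,\big(1-\chi(U/h)\big).$$
The right side vanishes where $|U|\ge h$. Where $|U|<1/2$, the distance to both ends is at least $1/(4\Lambda)$, so $R,L\ge cN$. ∎

Since $U'\ge2/\Lambda$, the set $S=\{|U|<h\}$ lies within $\Lambda h/2$ of the balance point.

### B.3 Spread placements

Define
$$h_1=\max\{(Q\delta^2)^{-1/3},J^{-1}\},\qquad h_2=\max\{Q^{-1/(2s+3)},J^{-1}\},\qquad\rho_1=\delta h_1,\qquad\rho_2=h_2^{s+1}.\tag{7}$$
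The rate in part (b) is of order $Q^{-1/2}+\min(\rho_1,\rho_2)$. If $h_1>1$, then $\rho_1\le Q^{-1/2}$, and the bound is already proved.

Otherwise apply Lemma 7 to the reference, with
$$h=\theta\max(h_1,h_2),\qquad\varepsilon=c\min(\rho_1,\rho_2).$$
We choose the constant $\theta$ small first, and then $c$. This ensures $\varepsilon\le c_0h^{s+1}$ and $C\varepsilon/h\le\delta$, so both models belong to the parameter set. Moreover $\mu\le CJh$.

If $\max(h_1,h_2)=1/J$, then $\mu\le C\theta\le1/2$. If not, the larger of the two, say $h_l$, satisfies $Q\rho_l^2h_l=1$. Hence $M\varepsilon^2\mu\le Cc^2$. Lemma 6 applies in both cases.

### B.4 Arbitrary placements

Put $h_3=\max\{(\delta/Q)^{1/(2s+3)},\delta/J\}$. The rate in part (c) is of order $Q^{-1/2}+h_3^{s+1}$. If $h_3>\delta$, then $h_3^{2s+2}=\delta/(Qh_3)<1/Q$, and the bound is already proved. Assume $h_3\le\delta$.

Consider the geographies $(F^\circ+\tau F^\circ(1-F^\circ),\,G^\circ)$ for $|\tau|\le\tau_0\delta$, where $\tau_0$ is a small constant. They are regular with a common margin, and lie within $\delta/4$ of the reference. By implicit differentiation, their balance points fill an interval of length at least $c_1\delta$.

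Take $h=\theta h_3$ and $\varepsilon=ch^{s+1}$. The expected number of counters within $\Lambda h/2$ of $z$ has integral $J\Lambda h$ over $z\in\mathbb R$. One of these geographies therefore has $\mu\le CJh/\delta$.

Apply Lemma 7 to that geography. It moves by at most $Cch^s\le\delta/2$, so the new model stays in the parameter set. If $h_3=\delta/J$, then $\mu\le C\theta\le1/2$. Otherwise $M\varepsilon^2\mu\le Cc^2Qh_3^{2s+3}/\delta=Cc^2$. Lemma 6 completes the proof. ∎

## C Upper bounds in Theorem 4

We now assume only (U). Let $X_j$ and $Y_j$ be the sums of the rightward and leftward reports of counter $j$, weighted by $\omega_k$. Given the positions, they are independent, have means $R(x_j)$ and $L(x_j)$, and have variances at most $CM$. The analogous non-oriented sum has mean $H(x_j)$ and variance at most $CM$.

We use repeatedly that a binomial variable with a large mean is at least half its mean with probability close to one.

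### C.1 Estimators that use the reference

**Part (a).** Add the weighted non-oriented reports of the counters in $[1/4,3/4]$. Divide by the sum of $F^\circ+G^\circ-2F^\circ G^\circ$ over the same counters. This function is bounded away from zero there, and is within $2\delta$ of $H/N$.

With probability at least $1-\alpha/2$, there are at least $cJ$ such counters. The relative bias is then $O(\delta)$ and the relative standard deviation is $O(Q^{-1/2})$. Chebyshev's inequality proves part (a).

**Part (b) when $\rho_1\le\rho_2$.** Let $z^\circ$ be the reference balance point, and put $\lambda=F^\circ(z^\circ)=1-G^\circ(z^\circ)$. Direct expansion gives
$$\frac R\lambda+\frac L{1-\lambda}=N\Phi,\qquad\Phi=1-\frac{(F-\lambda)(G-1+\lambda)}{\lambda(1-\lambda)}.$$
Let $\Phi^\circ$ be the same expression for the reference. For $|x-z^\circ|\le h\le h_0$, with $h_0$ a small constant, we have $\Phi^\circ\ge1/2$ and $|\Phi-\Phi^\circ|\le C(\delta h+\delta^2)$.

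Take $h=\min(h_0,Ah_1)$, where $A$ is a large constant, and set
$$\widehat N=\frac{\sum_{|x_j-z^\circ|\le h}\big(X_j/\lambda+Y_j/(1-\lambda)\big)}{\sum_{|x_j-z^\circ|\le h}\Phi^\circ(x_j)}.$$
For large $A$ and $J_0$, the window contains at least $cJh$ counters with probability at least $1-\alpha/2$. By Chebyshev's inequality, with probability at least $1-\alpha$ the relative error is at most
$$C\big(\delta h+\delta^2+(Qh)^{-1/2}\big)\le C'\big(\rho_1+\delta^2+Q^{-1/2}\big).$$
Here we used $(Qh_1)^{-1/2}\le\delta h_1$.

It remains to check that $\delta^2\le\rho_1$. Otherwise $\delta>h_1$, so $\delta>\max(Q^{-1/5},J^{-1})$. Then $\rho_1>\max(Q^{-2/5},J^{-2})\ge\rho_2$, contrary to our assumption.

### C.2 An estimator based on the maximum

Put $\gamma=1/(2\Lambda)$. The balance point $z$ of a regular geography lies in $[\gamma,1-\gamma]$. On this interval, $F$ and $G$ stay uniformly away from $0$ and $1$.

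**Lemma 8.** *Let $W\subset[\gamma,1-\gamma]$ be a known interval of length $w>0$ that contains $z$. Suppose that the positions are independent, with a common density at least $c_2/w$ on $W$. Put*
$$h_*=\max\{(w/Q)^{1/(2s+3)},\,w/J\}.$$
*For $J\ge J_0$, some estimator has relative error at most $C(h_*^{s+1}+Q^{-1/2})$ with probability at least $1-\alpha$. The constants do not depend on $W$.*

*Proof.* **Step 1: construction.** Divide $W$ into $q=\max\{q_0,\lfloor w/(Ah_*)\rfloor\}$ blocks of length $h=w/q$, where $q_0$ and $A$ are large constants. Then $h\le2Ah_*$, and $J\ge Aq$ provided $J_0\ge Aq_0$.

Divide each block into $4s-2$ equal cells. Call a block *good* if each of its cells contains at least $m=\lceil c_2J/(2q(4s-2))\rceil$ counters. For large $A$, the block containing $z$ is good with probability at least $1-\alpha/2$. From now on we condition on positions for which this holds.

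In each good block, use the positions alone to form $m$ disjoint tuples, each with one counter from every odd-numbered cell. Interpolate the $X_j$ on each tuple by a polynomial of degree at most $2s-2$. Let $\widehat R$ be the average of these $m$ polynomials, and define $\widehat L$ likewise. The estimator is
$$\widehat N=\max_{\text{good blocks}}\ \sup_{x\text{ in the block}}\Big(\sqrt{\widehat R(x)_+}+\sqrt{\widehat L(x)_+}\Big)^2.$$

**Step 2: bias.** Write $\bar f$ for the same averaged interpolant of a function $f$. The map $f\mapsto\bar f$ is linear and reproduces polynomials of degree at most $2s-2$. The nodes of a tuple are separated by at least $h/(4s-2)$, so $\sup|\bar f|\le C\sup|f|$ on the block.

Fix $x$ in the block. Both $F-F(x)$ and $G-G(x)$ have the form $P+O(h^s)$, where $P$ is a polynomial of degree at most $s-1$ that vanishes at $x$ and is $O(h)$ on the block. Their product is thus a polynomial of degree at most $2s-2$ vanishing at $x$, plus $O(h^{s+1})$. It follows that, uniformly on the block,
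$$\bar F=F+O(h^s),\qquad\bar G=G+O(h^s),\qquad\overline{FG}=\bar F\,\bar G+O(h^{s+1}).$$
By (2),
$$\bar R=N\bar F(1-\bar G)+O(Nh^{s+1}),\qquad\bar L=N\bar G(1-\bar F)+O(Nh^{s+1}).\tag{8}$$

For large $q_0$, the functions $\bar F$ and $\bar G$ stay away from $0$ and $1$. The right side of (4) equals $U^2$ divided by $\big(\sqrt{FG}+\sqrt{(1-F)(1-G)}\big)^2$. At $(\bar F,\bar G)$, this denominator lies in $[c,1]$. Therefore
$$1-C\bar U^2\le\Gamma(\bar F,\bar G)\le1-\bar U^2/2.\tag{9}$$

**Step 3: noise.** The polynomial $\widehat R-\bar R$ has mean zero and variance at most $CM/m$ at every point of the block. Its supremum is bounded by a constant times its largest absolute value at $2s-1$ equally spaced points. Hence
$$\mathbb E\sup|\widehat R-\bar R|^2\le CN^2q/Q,$$
and the same holds for $\widehat L$.

For $b>0$ we have $|\sqrt{a_+}-\sqrt b|\le|a-b|/\sqrt b$. With (8), this shows that the error of a good block,
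$$e=\sup\Big|N^{-1/2}\Big(\sqrt{\widehat R_+}+\sqrt{\widehat L_+}\Big)-\Gamma(\bar F,\bar G)\Big|,$$
satisfies $\mathbb Ee^2\le C\eta^2$, where $\eta=h^{s+1}+(q/Q)^{1/2}$.

If $q>q_0$, then $h\ge h_*$, so $q/Q=w/(Qh)\le h^{2s+2}$ and $\eta\le2h^{s+1}$. In all cases, $\eta\le C(h_*^{s+1}+Q^{-1/2})$.

**Step 4: taking the maximum.** At the balance point, $\bar U(z)=O(h^s)$. By (9), the block containing $z$ gives
$$\sqrt{\widehat N/N}\ge1-Ch^{2s}-e.$$
By Markov's inequality, this is at least $1-t\eta$ with probability at least $1-\alpha/4$, for a large constant $t$.

On the $j$-th block to either side of that block, $|\bar U|\ge2(j-1)h/\Lambda-Ch^s$. This is at least $cjh$ once $j$ exceeds a constant $j_0$. By (9) and a union bound,
$$\mathbb P\Big(\sqrt{\widehat N/N}>1+t\eta\Big)\le\frac C{t^2}+\sum_{j_0<j\le q}\frac{C\eta^2}{(t\eta+cj^2h^2)^2}.$$
If $q=q_0$, the right side is $O(t^{-2})$. If $q>q_0$, then $\eta\le2h^2$, and the sum is at most $\sum_{j\ge1}C(t+c'j^2)^{-2}$. In both cases the bound is below $\alpha/4$ for large $t$.

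Thus $|\sqrt{\widehat N/N}-1|\le t\eta$ with probability at least $1-\alpha$ overall. Since $\eta\le2$, squaring proves the lemma. ∎

### C.3 End of the proof

For a spread placement, take $W=[\gamma,1-\gamma]$. Lemma 8 gives the error $C(\rho_2+Q^{-1/2})$, with $\rho_2$ as in (7). Together with Appendix C.1, this proves part (b).

For part (c), we have $|U(z^\circ)|\le2\delta$ and $U'\ge2/\Lambda$, so $|z-z^\circ|\le\Lambda\delta$. For each type, take
$$W=[z^\circ-\Lambda\delta,\ z^\circ+\Lambda\delta]\cap[\gamma,1-\gamma].$$
Draw the positions from the equal mixture of the uniform laws on these $K$ intervals. Lemma 8 applies to every type, with $c_2=1/K$ and $w\le2\Lambda\delta$, and gives the stated rate. ∎
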